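\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\SetKw{downto}{down to}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exam}[Thm]{Example}

\newcommand{\TFT}{\mathrm{TFT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The rank of a Truncated Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Truncated Fourier Transform (TFT) on an arbitrary set of $n$ indices below $N=2^p$ need not be invertible. We show that in characteristic zero its rank is nevertheless at least $n2^{-10\sqrt{\log N}}$, is $n^{1-o(1)}$ whenever $\log N=n^{o(1)}$, and is at least $\sqrt{2n}/3$ for every $N$. These bounds hold for every submatrix of the Fourier matrix of order $N$ once $n$ is replaced by the maximum flow through the butterfly graph of the FFT, a quantity that also bounds the rank from above. Our main bound applies to a weighted numerical rank as well, and for that rank it is sharp up to the constant in the exponent.
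\end{abstract}

\section{Introduction}

Let $\mathcal{R}$ be a field of characteristic zero, let $N=2^p$ with $p\geq1$, and let $\omega\in\mathcal{R}$ be a primitive $N$-th root of unity. The radix-2 Fast Fourier Transform (FFT) turns the $N$ coefficients of a polynomial into its values at the powers of $\omega$. Run in place, it leaves the value at $\omega^{[i]_p}$ in the cell that held the coefficient of $z^i$, where $[i]_p$ is $i$ with its $p$ bits reversed.

A Truncated Fourier Transform (TFT) keeps only some of these cells. For a set $S\subseteq\{0,\dots,N-1\}$ of size $n$, it is the map
\begin{equation}
\TFT_{\omega,S}:\ f=\sum_{i\in S}a_iz^i\ \longmapsto\ \left(f(\omega^{[i]_p})\right)_{i\in S}.
\end{equation}
Van der Hoeven \cite{vdH} gave fast algorithms for this map and its inverse when $S=\{0,\dots,n-1\}$, and in-place versions followed \cite{HR,Arnold,Coxon}. Arnold \cite{Arnold}, answering a question of van der Hoeven, found a set $S$ for which no inverse exists.

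We ask how badly invertibility can fail: {\em how small can the rank of $\TFT_{\omega,S}$ be?} One might expect a complete collapse, since for the Walsh--Hadamard transform, which has the same data flow as the FFT, the corresponding map can have rank one with $n=\sqrt N$. Parseval's identity shows that the rank of a TFT is at least $n^2/N$, but this says nothing when $n\leq\sqrt N$. We know of no better bound in the literature in terms of $n$ and $N$.

We show that no such collapse occurs. For every $S$ with $n\geq2$,
\begin{equation}\label{eqn:intro}
\rank\TFT_{\omega,S}\ \geq\ n\,2^{-7\sqrt{\log n\,\cdot\,\log(2p/\log n)}}\ \geq\ n\,2^{-10\sqrt{\log N}},
\end{equation}
where logarithms are base 2. Thus the least possible rank is $n^{1-o(1)}$ whenever $\log N=n^{o(1)}$. For larger $N$ we have the bound $\sqrt{2n}/3$, which does not involve $N$ at all.

The only property of the TFT that we use is that its $n$ cells trace out $n$ disjoint paths in the butterfly graph of the FFT. We therefore obtain a max-flow min-cut theorem for all submatrices of the Fourier matrix: up to a factor $N^{o(1)}$, the rank equals the largest number of disjoint paths from the chosen inputs to the chosen outputs. For prime order the two numbers are equal, by Chebotar\"ev's theorem. In section \ref{sec:prelim} we describe the graph and earlier work. In section \ref{sec:conj} we bound the rank by averaging over the conjugates of $\omega$, and in section \ref{sec:main} we prove \eqref{eqn:intro}.

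One caveat is that we do not decide whether the rank is always at least a constant times $n$. Our best examples have rank at most $3n/4$. The proof of \eqref{eqn:intro} bounds a weighted numerical rank, and in section \ref{sec:sharp} we show that for this rank the first inequality of \eqref{eqn:intro} is sharp up to the constant in the exponent. Section \ref{sec:other} treats other prime radices and finite fields.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pruned Fourier transforms}

Throughout, $S$ and $T$ are nonempty subsets of $\{0,\dots,N-1\}$. Evaluating a polynomial with exponents in $S$ at the points $\omega^t$, $t\in T$, is a {\em pruned} Fourier transform, with matrix
\begin{equation}
F_\omega[T,S]=\left(\omega^{ts}\right)_{t\in T,\,s\in S}.
\end{equation}
We write $r(T,S)$ for its rank. Each minor is the value at $\omega$ of an integer polynomial, and it vanishes exactly when the irreducible polynomial $z^{N/2}+1$ divides that polynomial. Hence $r(T,S)$ depends on neither $\mathcal{R}$ nor $\omega$, and we may take $\mathcal{R}=\mathbb{C}$. The TFT is the case $T=[S]_p=\{[i]_p:i\in S\}$.

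\begin{Exam}[After Arnold \cite{Arnold}]\label{ex:arnold}
Let $\zeta$ be a primitive $8$th root of unity and $S_0=\{0,3,4,5\}$. Arnold observed that
\[
f_0=(1+\zeta^2)z^5-z^4+(1-\zeta^2)z^3-1
\]
vanishes at $\zeta^{[s]_3}$ for all $s\in S_0$. Now let $N=8K$, $\zeta=\omega^K$, $1\leq k\leq K$, and $S=\{Ks+j:s\in S_0,\ 0\leq j<k\}$. As $[Ks+j]_p\equiv[s]_3\pmod 8$, the $k$ polynomials $z^jf_0(z^K)$, $0\leq j<k$, lie in the kernel of $\TFT_{\omega,S}$. So this transform has size $n=4k$ and rank at most $3n/4$.
\end{Exam}

Chebotar\"ev proved that all minors of a Fourier matrix of prime order are nonzero (see \cite{SL}). For prime-power order, Alexeev, Cahill and Mixon \cite{ACM} and Osgood, Siripuram and Wu \cite{OSW} showed that $F_\omega[T,S]$ is invertible for {\em every} $T$ with $\#T=\#S$ exactly when $S$ is spread as evenly as possible over the residue classes modulo each divisor of $N$. Delvaux and Van Barel \cite{DVB} studied extremal rank-deficient submatrices, and Caragea and Lee \cite{CL} studied vanishing principal minors. The result closest to ours is theorem 4.2 of \cite{QFT}. It gives the exact rank, in terms of a matching number, when $S$ and $T$ each consist of all integers whose nonzero digits lie in prescribed positions. Our bounds are approximate, but they assume nothing about $S$ and $T$.

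\subsection{The butterfly graph}

The FFT reduces $f$ modulo binomials of decreasing degree. Its {\em butterfly graph} has a vertex $(k,a,b)$, at {\em level} $k$, for each $0\leq k\leq p$, each residue $a$ modulo $2^k$ and each residue $b$ modulo $2^{p-k}$. This vertex stands for the coefficient of $z^a$ in $f\bmod(z^{2^k}-\omega^{2^kb})$. There is an arc from $(k+1,a,b)$ to $(k,a',b')$ when $a\equiv a'\pmod{2^k}$ and $b\equiv b'\pmod{2^{p-k-1}}$.

Input $s$ is the vertex $(p,s,0)$ and output $t$ is the vertex $(0,0,t)$. They are joined by exactly one path, namely
\begin{equation}
P(t,s)=\left\{\left(k,\ s\bmod 2^k,\ t\bmod 2^{p-k}\right):0\leq k\leq p\right\}.
\end{equation}
Let $\kappa(T,S)$ be the largest number of pairwise vertex-disjoint paths $P(t,s)$ with $t\in T$ and $s\in S$. By Menger's theorem, $\kappa(T,S)$ is also the least size of a vertex set meeting all of the paths $P(t,s)$, $t\in T$, $s\in S$.

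The vertex of $P([i]_p,j)$ at level $k$ records the low $k$ bits of $j$ and the high $p-k$ bits of $i$. In particular the paths $P([i]_p,i)$ are pairwise disjoint, so
\begin{equation}\label{eqn:tftflow}
\kappa([S]_p,S)=\#S.
\end{equation}

\begin{Lem}\label{lem:meet}
The paths $P(t,s)$ and $P(t',s')$ meet if and only if $N$ divides $(t-t')(s-s')$.
\end{Lem}

\begin{proof}
They meet at level $k$ exactly when $2^k\mid s-s'$ and $2^{p-k}\mid t-t'$. This implies that $N$ divides the product. For the converse, take the largest $k\leq p$ with $2^k\mid s-s'$.
\end{proof}

Cuts bound the rank of any linear circuit from above (see, e.g., \cite{Valiant}). We need this standard fact in the following form.

\begin{Lem}\label{lem:cut}
Let $H$ be a set of vertices. The pairs $(t,s)\in T\times S$ for which $P(t,s)$ meets $H$ can be partitioned into at most $\#H$ sets $T_v\times S_v$, such that each $F_\omega[T_v,S_v]$ has rank one. In particular, $r(T,S)\leq\kappa(T,S)$.
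\end{Lem}

\begin{proof}
Assign $(t,s)$ to the first vertex of $H$ on $P(t,s)$. Among the paths through $v=(k,a,b)$, the part that precedes $v$ depends only on $s$. So the pairs assigned to $v$ form a product set $T_v\times S_v$. On it we have $N\mid(t-b)(s-a)$, and hence $\omega^{ts}=\omega^{ta}\omega^{b(s-a)}$. For the last claim, take a minimum cut as $H$.
\end{proof}

A matching lower bound cannot come from the graph alone. Nor does the usual complex root of unity make it visible in the singular values.

\begin{Exam}\label{ex:walsh}
Write $i_k$ for bit $k$ of $i$. Then
\[
\frac{[i]_p\,j}{N}\equiv\frac12\sum_ki_kj_k+\sum_{l<k}i_kj_l2^{l-k-1}\pmod 1.
\]
Let $p=2mw$, and let $S$ consist of the $2^m$ integers $\sum_{h<m}x_h(2^{2hw}+2^{(2h+1)w})$ with $x_h\in\{0,1\}$. For $i,j\in S$ the first term on the right is an integer, and the second is at most $2m2^{-w}$. So for $\omega=\exp(2\pi\sqrt{-1}/N)$, the matrix of $\TFT_{\omega,S}$ tends to the all-ones matrix as $w\to\infty$. The Walsh--Hadamard matrix is obtained by dropping the second term. Its submatrix on $S$ is exactly the all-ones matrix, and for $w=1$ it has size $\sqrt N$.
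\end{Exam}

\section{Averaging over the conjugates of $\omega$}\label{sec:conj}

\subsection{Notation}

For a nonzero complex matrix $A$ we define the {\em numerical rank}
\begin{equation}
\rho(A)=\frac{(\tr AA^*)^2}{\tr\left((AA^*)^2\right)}.
\end{equation}
The Cauchy--Schwarz inequality, applied to the nonzero eigenvalues of $AA^*$, gives $\rho(A)\leq\rank A$. This is a familiar way to bound a rank \cite{Alon}, and it is often combined with a scaling of the rows and columns \cite{BDWY}.

Let $\sigma(T,S)$ be the supremum of $\rho(UF_\omega[T,S]V)$ over all primitive $N$-th roots of unity $\omega\in\mathbb{C}$ and all nonzero diagonal matrices $U$ and $V$. We call it the {\em weighted} numerical rank. Zero weights are allowed, so $\sigma$ cannot increase when we pass to subsets of $T$ and $S$. We have
\begin{equation}\label{eqn:chain}
1\leq\sigma(T,S)\leq r(T,S)\leq\kappa(T,S).
\end{equation}

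\subsection{Counting pairs of paths that meet}

The rank is the same for every primitive root, but the singular values are not. We exploit this by averaging over all primitive roots, as is classically done for a single cyclotomic integer \cite{Cassels}. Let
\begin{equation}
Q(T,S)=\#\left\{(t,t',s,s')\in T^2\times S^2:\ N\mid(t-t')(s-s')\right\}.
\end{equation}
By lemma \ref{lem:meet}, this counts the ordered pairs of paths that meet.

\begin{Lem}\label{lem:avg}
$\sigma(T,S)\geq(\#T\cdot\#S)^2/Q(T,S)$.
\end{Lem}

\begin{proof}
Let $A=F_\omega[T,S]$. Then $\tr AA^*=\#T\cdot\#S$, and
\begin{equation}\label{eqn:fourth}
\tr\left((AA^*)^2\right)=\sum_{t,t'\in T}\ \sum_{s,s'\in S}\omega^{(t-t')(s-s')}.
\end{equation}
The mean of $\omega^x$ over the primitive $N$-th roots $\omega$ is $1$ if $x\equiv0$, is $-1$ if $x\equiv N/2$, and is $0$ otherwise, the congruences being modulo $N$. So the mean of \eqref{eqn:fourth} is at most $Q(T,S)$, and some primitive root attains a value no larger than the mean.
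\end{proof}

This already gives a bound that is independent of $N$.

\begin{Thm}\label{thm:sqrt}
For all $S$ and $T$, we have $r(T,S)\geq\sigma(T,S)\geq\frac13\sqrt{2\kappa(T,S)}$.
\end{Thm}

\begin{proof}
Write $\kappa=\kappa(T,S)$. Let $\alpha_k$ be the number of residues of $S$ modulo $2^k$, and $\beta_k$ the number of residues of $T$ modulo $2^{p-k}$. The paths from $S$ to $T$ use $\alpha_k\beta_k$ vertices of level $k$, so $\alpha_k\beta_k\geq\kappa$. Since $\alpha_0=1$, $\alpha_p\geq\kappa$ and $\alpha_{k+1}\leq2\alpha_k$, there is a $k$ with $\sqrt{\kappa/2}\leq\alpha_k\leq\sqrt{2\kappa}$.

Choose $S'\subseteq S$ and $T'\subseteq T$ with one representative of each of these residues. A nonzero difference in $S'$ is not divisible by $2^k$, and a nonzero difference in $T'$ is not divisible by $2^{p-k}$. So $Q(T',S')$ counts only quadruples with $s=s'$ or $t=t'$, and is at most $\alpha_k\beta_k^2+\alpha_k^2\beta_k$. By lemma \ref{lem:avg},
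\[
\frac1{\sigma(T,S)}\leq\frac1{\alpha_k}+\frac1{\beta_k}\leq\frac1{\alpha_k}+\frac{\alpha_k}{\kappa}\leq\frac{3}{\sqrt{2\kappa}}.\qedhere
\]
\end{proof}

\section{A nearly linear bound on the rank}\label{sec:main}

For $2\leq n\leq N$, put
\begin{equation}
D(n)=\sqrt{\log n\cdot\log(2p/\log n)}.
\end{equation}
Note that $D(n)\leq\sqrt{2p}$, as $\log y\leq y$, and that $D(n)\leq\sqrt{\log n\cdot\log 2p}$.

\begin{Thm}\label{thm:main}
Let $N=2^p$ and suppose that $\kappa=\kappa(T,S)\geq2$. Then, in characteristic zero,
\begin{equation}
\kappa\ \geq\ r(T,S)\ \geq\ \sigma(T,S)\ \geq\ \kappa\,2^{-7D(\kappa)}\ \geq\ \kappa\,2^{-10\sqrt p}.
\end{equation}
\end{Thm}

We have not tried to optimize the constants. Together with \eqref{eqn:tftflow}, theorems \ref{thm:sqrt} and \ref{thm:main} give our bounds for the TFT.

\begin{Cor}
If $\#S=n\geq2$, then in characteristic zero the rank of $\TFT_{\omega,S}$ is at least $\max\{n2^{-7D(n)},\ \sqrt{2n}/3\}$. In particular, it is $n^{1-o(1)}$ when $n\to\infty$ and $\log N=n^{o(1)}$.
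\end{Cor}

Together with lemma \ref{lem:cut}, they show that every low-rank submatrix is assembled from few of the obvious rank-one blocks.

\begin{Cor}
In characteristic zero, every submatrix of rank $r$ of the Fourier matrix of order $2^p$ can be partitioned into at most $\min\{r2^{10\sqrt p},\ \frac92r^2\}$ submatrices of rank one.
\end{Cor}

\begin{Rem}
Suppose that one processor holds the coefficients indexed by $S$, and another needs the values indexed by $T$. Any linear scheme must send at least $r(T,S)$ field elements. Running the FFT as far as a minimum cut sends $\kappa(T,S)$ elements. So for every choice of $S$ and $T$, the FFT is optimal for this task up to a factor $N^{o(1)}$.
\end{Rem}

Applying lemma \ref{lem:avg} directly does not suffice, because a few crowded vertices may dominate $Q(T,S)$. The proof of theorem \ref{thm:main} therefore has two steps. We first pass to a large set of inputs whose residue classes have comparable sizes. We then use the disjoint paths to show that no vertex is crowded.

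\subsection{Passing to a regular subset}

Fix integers $w,m\geq1$, and let $L=\lfloor p/w\rfloor$. For a set of size $n$, let $\lambda=n^{1/m}$. The {\em scale} of an integer $c\in[1,n]$ is the least $e\in\{1,\dots,m\}$ with $c\leq\lambda^e$. Two integers of the same scale differ by a factor of at most $\lambda$. By a {\em class} of a set $X$ we mean a nonempty intersection of $X$ with a residue class.

Algorithm \ref{alg:reg} is a version of a pigeonholing argument of Bourgain (see \cite{KS}).

\begin{algorithm}[ht]
\caption{Extracting a regular subset}\label{alg:reg}
\KwIn{a set $S_0\subseteq\{0,\dots,N-1\}$ of size $n$, and integers $w,m\geq1$}
\KwResult{a subset $S'\subseteq S_0$ as in lemma \ref{lem:reg}}
$\mathcal{P}\longleftarrow\{S_0\}$\;
\For{$l\longleftarrow L$ \downto $1$}{
For each $X\in\mathcal{P}$ and $1\leq e\leq m$, let $X_e$ be the union of the classes of $X$ modulo $2^{lw}$ whose size has scale $e$\;
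Replace $\mathcal{P}$ by the collection of all nonempty sets $X_e$\;
}
\Return{a largest member of $\mathcal{P}$}
\end{algorithm}

\begin{Lem}\label{lem:reg}
Algorithm \ref{alg:reg} returns a set $S'$ with $\#S'\geq n/\binom{L+m-1}{m-1}$. For each $k\in\{0,w,\dots,Lw\}$, the sizes of any two classes of $S'$ modulo $2^k$ differ by a factor of at most $\lambda$.
\end{Lem}

\begin{proof}
Label each final member of $\mathcal{P}$ by the scales $(e_L,\dots,e_1)$ chosen on the way to it. Distinct members have distinct labels. The steps after step $l$ use smaller moduli, so they never break up a class modulo $2^{lw}$. Hence in a final member, every class modulo $2^{lw}$ has size of scale $e_l$. This proves the second claim, the case $k=0$ being trivial.

A class modulo $2^{(l-1)w}$ contains a class modulo $2^{lw}$, so $e_L\leq\dots\leq e_1$. There are $\binom{L+m-1}{m-1}$ such labels, which proves the first claim.
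\end{proof}

\subsection{Bounding the rank of a regular subset}

\begin{Lem}\label{lem:param}
Let $\kappa=\kappa(T,S)$, let $w,m\geq1$ be integers, and let $L=\lfloor p/w\rfloor$. Then
\begin{equation}\label{eqn:param}
\frac{\kappa}{\sigma(T,S)}\ \leq\ (L+1)\,2^{w-1}\,\kappa^{1/m}\binom{L+m-1}{m-1}.
\end{equation}
\end{Lem}

\begin{proof}
Take $\kappa$ disjoint paths $P(t(s),s)$, with $s$ ranging over a set $S_0\subseteq S$ and $t(s)\in T$. Apply algorithm \ref{alg:reg} to $S_0$, so that $\lambda=\kappa^{1/m}$. Let $S'$ be the result, and let $T'=\{t(s):s\in S'\}$. Both sets have the same size, which we call $n'$.

Divide the levels $0,\dots,p$ into the $L+1$ windows $[k,k']$, where $k\in\{0,w,\dots,Lw\}$ and $k'=\min(k+w-1,p)$. For such a window, let
\begin{align*}
X_k&=\#\{(s,s')\in S'\times S':s\equiv s'\bmod 2^k\},\\
Y_k&=\#\{(t,t')\in T'\times T':t\equiv t'\bmod 2^{p-k'}\}.
\end{align*}
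If $P(t,s)$ and $P(t',s')$ meet at a level in $[k,k']$, then both congruences hold. By lemma \ref{lem:meet}, it follows that $Q(T',S')\leq\sum_kX_kY_k$.

Fix a window, and let $c$ be the size of the smallest class of $S'$ modulo $2^k$. By lemma \ref{lem:reg}, every such class has size at most $\lambda c$, so
\[
X_k\leq\lambda c\,n'.
\]
The set $S'$ has at most $n'/c$ classes modulo $2^k$, and hence at most $2^{w-1}n'/c$ classes modulo $2^{k'}$. Now suppose that $s\neq s'$ lie in $S'$ and $t(s)\equiv t(s')\pmod{2^{p-k'}}$. Their paths do not meet at level $k'$, so $s\not\equiv s'\pmod{2^{k'}}$. Thus every class of $T'$ modulo $2^{p-k'}$ has at most $2^{w-1}n'/c$ elements, and
\[
Y_k\leq 2^{w-1}n'^2/c.
\]
Multiplying these bounds and summing over the windows gives $Q(T',S')\leq(L+1)2^{w-1}\lambda n'^3$. By lemma \ref{lem:avg},
\[
\sigma(T,S)\geq\frac{n'^4}{Q(T',S')}\geq\frac{n'}{(L+1)2^{w-1}\lambda}.
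\]
The lower bound on $n'$ from lemma \ref{lem:reg} now gives \eqref{eqn:param}.
\end{proof}

\begin{proof}[\bf Proof of theorem \ref{thm:main}]
By \eqref{eqn:chain} and $D(\kappa)\leq\sqrt{2p}$, it remains to show that $\sigma(T,S)\geq\kappa2^{-7D}$, where $D=D(\kappa)$. Put $\nu=\log\kappa$ and $\mu=\log(2p/\nu)$. Then $1\leq\nu\leq p$, $\mu\geq1$ and $D^2=\nu\mu$.

{\em Case 1:} If $\mu>\nu$, then $D>\nu$. So $\kappa2^{-7D}<1$ and there is nothing to prove.

{\em Case 2:} If $\mu\leq\nu$, then $\mu\leq D\leq\nu\leq p$, and $\nu/D=D/\mu\leq D$. Apply lemma \ref{lem:param} with $w=\lceil D\rceil$ and $m=\lfloor\nu/D\rfloor+1$. Then $2^{w-1}\leq2^D$ and $\kappa^{1/m}\leq2^D$. Since $L\leq p/D$, we also have
\[
L+1\leq\frac{2p}{D}=2^\mu\frac{\nu}{D}\leq2^DD\leq2^{2D}.
\]
For the binomial coefficient, let $x=2^{-\mu}=\nu/(2p)$. As $m-1\leq\nu/D$ and $L+m-1\leq2p/D$,
\[
\binom{L+m-1}{m-1}\leq x^{-(m-1)}(1+x)^{L+m-1}\leq2^{\mu\nu/D}\exp(\nu/D)\leq2^{3D}.
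\]
So the right-hand side of \eqref{eqn:param} is at most $2^{7D}$.
\end{proof}

\section{Transforms of small numerical rank}\label{sec:sharp}

We now show that the shape of the exponent $D(n)$ is not an artefact of the pigeonholing. In the examples below, no choice of root and weights does essentially better. The parameter $\gamma$ sets the order of magnitude of $p/\log n$, and $m$ then sets that of $\log n$.

\begin{Thm}\label{thm:sharp}
For all integers $\gamma,m\geq1$ there are $N=2^p$ and a set $S$ of size $n$ such that
\[
\gamma m^2\leq\log n\leq3\gamma m^2,\qquad\tfrac13 2^{\gamma+1}\leq\frac{p}{\log n}\leq2^{\gamma+1},
\]
and
\begin{equation}
\sigma([S]_p,S)\leq43\,n\,2^{-D(n)/4}.
\end{equation}
When $m=1$ we have, moreover, $\sigma([S]_p,S)\leq20\,n^{2/3}$.
\end{Thm}

\begin{Rem}
This theorem concerns $\sigma$ only, and gives no upper bound on the true rank. Its last claim shows that for $\sigma$, the bound $n^{1-o(1)}$ does require some restriction on $N$.
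\end{Rem}

\begin{proof}[\bf Proof of theorem \ref{thm:sharp}]
Let $G=2^\gamma$, $w=\gamma m$, $M=2^w-1$ and $p=2Gwm$. Divide the $p$ bit positions into $m$ consecutive {\em blocks}. Divide each block into $2G$ consecutive {\em zones} of $w$ bits, numbered $1,\dots,2G$ from the least significant end. We say that a block of an integer has {\em type} $g\in\{1,\dots,G\}$ if its nonzero zones are exactly $g$ and $2G+1-g$. Let $S$ be the set of integers all of whose blocks have a type. Then $n=(GM^2)^m$, and each element of $S$ has a {\em type vector} in $\{1,\dots,G\}^m$.

{\em A small cut between different types.} Let $i,j\in S$, and suppose that in some block $j$ has type $g$ while $i$ has type $g'\neq g$. The vertex of $P([i]_p,j)$ at level $k$ is determined by $k$ together with the integer $x$ made of the low $k$ bits of $j$ and the high $p-k$ bits of $i$.

If $g'<g$, choose $k$ so that zones $1,\dots,g'$ of this block come from $j$ and the others from $i$. Then the only nonzero zone of $x$ in this block is $2G+1-g'$. If $g'>g$, choose $k$ so that zones $1,\dots,2G-g$ come from $j$ and the others from $i$. Then the only nonzero zone of $x$ in this block is $g$.

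In both cases, $k$ is determined by the block and its nonzero zone, and every other block of $x$ has a type. So all of these paths meet a fixed set $H_0$ of at most $m\cdot2GM\cdot(GM^2)^{m-1}=2mn/M$ vertices.

{\em Bounding the numerical rank.} Let $A=UF_\omega[[S]_p,S]V$, for any primitive $\omega$ and any nonzero diagonal $U$ and $V$. Write $\|\cdot\|$ for the Frobenius norm, and scale $A$ so that $\|A\|=1$. The squared moduli of the entries of $A$ then form the product of a probability distribution on the rows and one on the columns.

At most one type vector has column probability greater than $\frac12$. If there is one, we add its $n/G^m$ inputs to $H_0$. Call the resulting set $H$. Since $M\geq2^{w-1}$ and $G^m=2^w$, we have $\#H\leq5mn2^{-w}$. If $P([i]_p,j)$ avoids $H$, then $j$ has the same type vector as $i$, and this vector has column probability at most $\frac12$. So such entries have total probability at most $\frac12$.

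Let $B$ be $A$ with these entries replaced by zero. Then $\|B\|^2\geq\frac12$, and $\rank B\leq\#H$ by lemma \ref{lem:cut}. Let $\Pi$ be the orthogonal projection onto the column space of $B$. From $\|B\|^2=\langle A,B\rangle=\langle\Pi A,B\rangle$ we get $\|B\|\leq\|\Pi A\|$. Therefore
\[
\tfrac12\leq\|\Pi A\|^2=\tr(\Pi AA^*)\leq\sqrt{\#H\cdot\tr\left((AA^*)^2\right)}.
\]
This gives $\rho(A)\leq4\#H$, and so
\begin{equation}\label{eqn:upper}
\sigma([S]_p,S)\leq20\,m\,n\,2^{-w}.
\end{equation}

{\em The parameters.} We have $2^w\leq GM^2\leq2^{3w}$, so $mw\leq\log n\leq3mw$. This gives the stated ranges for $\log n$ and $p/\log n$. It follows that $\log(2p/\log n)\leq\gamma+2\leq3\gamma$, and hence that $D(n)\leq3w$. As $20m\leq20w\leq43\cdot2^{w/4}$, the bound \eqref{eqn:upper} is at most $43n2^{-3w/4}\leq43n2^{-D(n)/4}$. If $m=1$, then $2^w\geq n^{1/3}$, and \eqref{eqn:upper} is at most $20n^{2/3}$.
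\end{proof}

\section{Other radices and finite fields}\label{sec:other}

Let $\ell$ be any prime and $N=\ell^p$. Define the butterfly graph and $\kappa(T,S)$ as before, with powers of $\ell$ in place of powers of $2$. The radix-$\ell$ TFT reverses base-$\ell$ digits, and again has $\kappa=\#S$. The following bound does not depend on $\ell$. For fixed $p$ it loses only a power of $\log\kappa$.

\begin{Thm}
Let $N=\ell^p$ with $\ell$ prime, and suppose that $\kappa=\kappa(T,S)\geq2$. Then, in characteristic zero, $\kappa/\Lambda\leq r(T,S)\leq\kappa$, where
\[
\Lambda=(p+1)\min\left\{4^{\sqrt{\log\kappa\,\cdot\,\log(p+1)}},\ 2\lceil\log\kappa\rceil^p\right\}.
\]
\end{Thm}

\begin{proof}
The rank is independent of $\omega$ because the $N$-th cyclotomic polynomial is irreducible. The proofs of lemmas \ref{lem:meet}, \ref{lem:cut} and \ref{lem:reg} carry over with $\ell$ in place of $2$. In lemma \ref{lem:avg}, the mean of $\omega^x$ is now $1$ if $N\mid x$, and is $0$ or $-1/(\ell-1)$ otherwise, so that lemma also holds. Hence lemma \ref{lem:param} holds with $\ell^{w-1}$ in place of $2^{w-1}$.

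Take $w=1$, so that $L=p$, and note that $\binom{p+m-1}{m-1}\leq\min\{(p+1)^{m-1},m^p\}$. The choices $m=\lceil\sqrt{\log\kappa/\log(p+1)}\,\rceil$ and $m=\lceil\log\kappa\rceil$ give the two bounds.
\end{proof}

TFTs are most often computed over a prime field $\mathbb{F}_q$ with $q\equiv1\pmod N$. Our bounds on the rank transfer to these fields, apart from some exceptional primes that depend on $S$ and $T$.

\begin{Rem}
Let $N=2^p$ and $r=r(T,S)$, and fix a nonzero $r\times r$ minor of $F_\omega[T,S]$. By Hadamard's inequality, each of its $N/2$ conjugates has modulus at most $r^{r/2}$. So its norm is a nonzero integer of absolute value at most $N^{rN/4}$, and at most $rN/4$ primes $q\equiv1\pmod N$ divide it. For every other such prime, the transform has rank exactly $r$ over $\mathbb{F}_q$, for every primitive $N$-th root of unity in $\mathbb{F}_q$.
\end{Rem}

It remains open whether every radix-2 TFT of size $n$ has rank $\Omega(n)$ in characteristic zero. We know of none with rank below the $3n/4$ of example \ref{ex:arnold}. By theorem \ref{thm:sharp}, the weighted numerical rank alone cannot give a linear bound.

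\end{document}
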